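\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ep}{\epsilon}

\title{On the undecidability of the exact value of the\\ Chv\'atal--Sankoff constant in hidden Markov models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ and $Y$ be two independent, stationary, irreducible and aperiodic binary Markov chains of finite order, not necessarily with the same law, and with rational transition probabilities, some of which may vanish. Let $LC_n$ be the length of the longest common subsequences of their first $n$ letters. Counting letters shows that $\gamma^*=\lim_n \EE[LC_n]/n$ is at most $\PP(X_1=0)+\PP(Y_1=1)$. We prove that no algorithm decides whether this bound is attained. We also prove that no algorithm decides whether the two words generated by a finite hidden Markov model have a larger constant than two independent words with the same marginal laws.
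\end{abstract}

\noindent\emph{Keywords:} Longest Common Subsequences; Chv\'atal--Sankoff Constant; Hidden Markov Model; Undecidability; Oriented Percolation

\noindent\emph{2020 Mathematics Subject Classification:} Primary 60C05, 03D35; Secondary 60J10, 60K35

\section{Introduction}

A standard way to score the resemblance of two words is to delete as few letters as possible until they coincide. An \emph{alignment} of $X_1,\ldots,X_n$ with $Y_1,\ldots,Y_{n'}$ is a list of pairs $(i_1,j_1),\ldots,(i_k,j_k)$, strictly increasing in both coordinates, such that $X_{i_s}=Y_{j_s}$ for every $s$. The letters $X_{i_s}$ and $Y_{j_s}$ are then said to be \emph{matched}. The largest size of an alignment is written $LCS(X_1,\ldots,X_n;Y_1,\ldots,Y_{n'})$, or $LC_n$ if $n'=n$.

The existence of $\gamma^*=\lim_n\EE[LC_n]/n$ for independent uniform letters goes back to Chv\'atal and Sankoff~\cite{CS}, and finding this constant has been an open problem ever since. For fair coin tosses Lueker~\cite{Lu} showed that $0.788\le\gamma^*\le0.827$. The rate of convergence of Alexander~\cite{A}, extended to general scores in~\cite{LMT}, gives in principle as many digits as one wishes. Exact values are available when a random word is compared with a periodic one, a case which Bukh and Cox~\cite{BC} reduced to a finite Markov chain.

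In applications the letters are dependent, and so, possibly, are the two words. The limit still exists for stationary ergodic pairs~\cite{S}. Houdr\'e and Kerchev~\cite{HK} considered pairs $(X_n,Y_n)$ emitted by a finite, irreducible and aperiodic hidden chain. Under a symmetry assumption they obtained a bound of Alexander's type, with an additional term measuring the dependence between the words. Related models appear in~\cite{LMV,LMSZ}, and limits of alignment distances between independent Markov chains are used for clustering in~\cite{Kh}. Two questions underlie much of this work. Given the parameters of the model, what is $\gamma^*$? And is it larger than for independent words with the same marginal laws, so that $LC_n/n$ separates a true relation from chance?

We show that, for hidden Markov models, neither question can be answered exactly by an algorithm. Call \emph{source} a stationary $\{0,1\}$-valued Markov chain of some finite order, with rational transition probabilities, which is irreducible and aperiodic on the words of positive probability. Two independent sources form a hidden Markov model in the sense of~\cite{HK}. A common subsequence has no more zeros than $X$ and no more ones than $Y$, so that
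\begin{equation}\label{eq:trivial}
\gamma^*\le\overline\gamma:=\PP(X_1=0)+\PP(Y_1=1).
\end{equation}
Our main result, Theorem~\ref{thm:main}, turns any Turing machine into two independent sources for which equality holds in~\eqref{eq:trivial} if and only if the machine never halts. Theorem~\ref{thm:dep} deals with the second question. The same construction gives two sources for which a flat piece of the limit shape ends at a transcendental length ratio. Our two sources have different laws and some vanishing transition probabilities, and their order depends on the machine. Nothing is claimed for i.i.d.\ letters.

Section~\ref{s:mean} introduces a random planar network. The mean displacement of its lowest path is an explicit rational number, plus the probability that two particular routes are open simultaneously. This probability is positive exactly when the machine halts. Section~\ref{s:und} encodes the network by two binary words, in such a way that~\eqref{eq:trivial} is an equality exactly when the mean displacement equals that rational number.

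Several ingredients have a history. The undecidability of the simultaneous acceptance of a pair of words by two finite automata is due to Rabin and Scott~\cite{RS}. Alignments attaining the bound behind~\eqref{eq:trivial} are those of Winkler's compatibility problem, studied by G\'acs~\cite{G}. The link between oriented percolation and flat pieces of a limit shape goes back to Durrett and Liggett~\cite{DL}. Coordinatewise tests are encoded by strings in the worst case complexity bounds of~\cite{ABV,BK}. Undecidability is known for Lyapunov exponents of matrix products~\cite{TB} and for the total variation distance between hidden Markov models~\cite{Ki}. We know of no earlier result of this kind for longest common subsequence constants. The difficulty is that the model must be rich enough to carry a computation, and yet be exactly solvable whenever that computation does not halt.

\section{Mean displacement in a random network}\label{s:mean}

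We use machines which, at each step, remove one letter from a queue and append one or two.

\begin{defn}
A \emph{queue machine} consists of a finite alphabet $\Sigma$ with $m\ge3$ letters, a finite set $\cQ$ of states, an initial state $q_0$, a subset $\cQ_+\subset\cQ$, and two maps $\delta:\cQ\times\Sigma\to\cQ$ and $h:\cQ\times\Sigma\to\Sigma\cup\Sigma^2$. For a word $a_1\cdots a_n$ over $\Sigma$, set
\begin{equation}\label{eq:qh}
q_t=\delta(q_{t-1},a_t),\qquad h_t=h(q_{t-1},a_t),\qquad 1\le t\le n.
\end{equation}
The word is \emph{accepted} if $q_n\in\cQ_+$. It is a \emph{run} if $a_2\cdots a_n$ is a prefix of $h_1\cdots h_n$.
\end{defn}

Turing machines are always deterministic and started on a blank tape. A machine which has halted stays in its halting state. The following standard simulation is proved in the Appendix.

\begin{lem}\label{lem:queue}
From a Turing machine $M$ with a distinguished state, one can compute a queue machine with the following property. There are integers $n_0<n_1<\cdots$, with $i^2<n_i\le(i+3)^2$, such that the lengths of the accepted runs are exactly the $n_i$ for which $M$ is in the distinguished state at time $i$.
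\end{lem}

Fix a queue machine. Let $y_j=(b_j,d_j)$, $j\in\ZZ$, be i.i.d.\ and uniform on $\Sigma\times\ZZ_3$. Independently, take an i.i.d.\ sequence of \emph{blocks}. A block has a random length $N$, with $\PP(N=n)=2^{99-n}$ for $n\ge100$, so that $\EE[N]=101$. Given $N$, it consists of i.i.d.\ uniform elements $x_t=(a_t,c_t)$ of $\Sigma\times\ZZ_3$, $1\le t\le N$. In each block, $q_t$ and $h_t$ are defined by~\eqref{eq:qh}, starting afresh from $q_0$. The coordinates $c_t$ and $d_j$ are called \emph{colors}.

The network is a sequence of columns, each a copy of $\ZZ$. The edges from one column to the next form a \emph{layer}. The three vertices of \emph{level} $j$ in a column are
\[
E_j=3j,\qquad T_j=3j+1,\qquad B_j=3j+2,
\]
for equality, transition and bypass. Each block contributes, in order, the following $N+2$ layers, where $j$ ranges over $\ZZ$.

\begin{itemize}
\item An \emph{entrance} layer, with edges from $T_{j-1}$ to each of $E_j$, $T_j$ and $B_j$.
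\item For $t=1,\ldots,N$, a \emph{working} layer. In this layer let $s_j=2$ if $d_{j+1}=c_t+1$, and $s_j=1$ otherwise. Its edges are
\begin{align*}
E_j&\to E_{j+1} &&\text{if } y_j=x_t,\\
T_j&\to T_{j+s_j} &&\text{if } s_{j-1}=1\text{ and } b_{j+1}\cdots b_{j+s_j}=h_t,\\
B_j&\to B_{j+s_j} &&\text{always}.
\end{align*}
\item An \emph{exit} layer, with edges $E_j\to T_{j+1}$ and $B_j\to T_{j+2}$, and also $T_j\to T_{j+1}$ if $q_N\in\cQ_+$.
\end{itemize}

Every edge $u\to u'$ satisfies $2\le u'-u\le6$. Moreover, edges do not cross: if $u\to u'$ and $w\to w'$ belong to the same layer, then
\begin{equation}\label{eq:planar}
u<w\quad\Longrightarrow\quad u'\le w'.
\end{equation}
This is clear for entrance and exit layers, and for edges leaving the same level. In a working layer every $B_j$ has an outgoing edge, so it remains to compare the edge leaving $B_{j-1}$ with those leaving level $j$. If $s_{j-1}=1$, it ends at $B_j<E_{j+1}$. If $s_{j-1}=2$, then $d_j=c_t+1$, so no edge leaves $E_j$ or $T_j$, while $B_{j+1}\le B_{j+s_j}$.

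A path across a block starts and ends at $T$-vertices, and one such path starts from every $T_j$, through the $B$-vertices. Let $\Phi_i(j)$ be the least $k$ for which a path crosses the $i$th block from $T_j$ to $T_k$, and let $\Delta=\Phi_1(0)$.

\begin{prop}\label{prop:mean}
(i) Each map $\Phi_i$ is non-decreasing. For deterministic $i_1<\cdots<i_k$, the variable $\Phi_{i_k}\circ\cdots\circ\Phi_{i_1}(0)$ is a sum of $k$ independent copies of $\Delta\ge0$.

(ii) There is a rational number $v\in(137.6,137.7)$, computable from the queue machine, such that
\begin{equation}\label{eq:mean}
\EE[\Delta]=v+\sum_{n\ge100}p_n.
\end{equation}
Here $0\le p_n\le9^{-n}$, the number $2^n(3m)^{3n+1}p_n$ is an integer, and $p_n>0$ if and only if there is an accepted run of length $n$.
\end{prop}

\begin{proof}
By~\eqref{eq:planar}, two paths can exchange their order only by sharing a vertex. Hence $\Phi_i$ is non-decreasing.

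At most three paths cross the first block from $T_0$. The bypass visits the levels
\[
J_0=1,\qquad J_t=J_{t-1}+1+\mathbf{1}\{d_{J_{t-1}+1}=c_t+1\},\qquad 1\le t\le N,
\]
and ends at $T_{D+3}$, where $D=J_N-1\ge N$. The path through the $E$-vertices ends at $T_{N+2}$, and exists on the event
\[
\cE=\{y_t=x_t\text{ for } 1\le t\le N\}.
\]
The path through the $T$-vertices ends at $T_{D+2}$, and exists on the event
\[
\cT=\{q_N\in\cQ_+\}\cap\{d_{J_{t-1}}\ne c_t+1\text{ and } b_{J_{t-1}+1}\cdots b_{J_t}=h_t\text{ for }1\le t\le N\}.
\]
Thus $\Delta$ equals $N+2$ on $\cE$, $D+2$ on $\cT\setminus\cE$, and $D+3$ otherwise. In other words,
\begin{equation}\label{eq:delta}
\Delta=D+3-(D+1-N)\mathbf{1}_{\cE}-\mathbf{1}_{\cT}+\mathbf{1}_{\cE\cap\cT}.
\end{equation}
Given the block, $\Delta$ is found by reading $y_1,\ldots,y_N$ and, if $\cE$ fails, by reading on up to $y_{D+1}$. It is therefore a stopping time for $(y_j)_{j\ge1}$. Since $\Phi_i(j)-j$ is the same function of the $i$th block and of $y_{j+1},y_{j+2},\ldots$, part (i) follows.

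We now take expectations in~\eqref{eq:delta}. Each $c_t$ is a fresh uniform color, so $\EE[D\mid N]=4N/3$. Next, $\PP(\cE\mid N,y)=(3m)^{-N}$. Hence, conditionally on $N$ and $\cE$, the $y_j$ are still i.i.d.\ and uniform, while $c_t=d_t$. Under this conditioning the event $\{J_{t-1}=j\}$ requires $j\ge t$ and depends only on $d_1,\ldots,d_j$. On it, $d_{j+1}=d_t+1$ has probability $1/3$. Therefore we also have $\EE[D\mid N,\cE]=4N/3$.

To compute $\PP(\cT)$, fix $N$ and an accepted word $a_1\cdots a_N$, and let $j_t=1+|h_1\cdots h_t|$, with $j_0=1$. Then $\cT$ holds if and only if $b_2\cdots b_{j_N}=h_1\cdots h_N$ and, for $1\le t\le N$,
\begin{equation}\label{eq:colors}
d_{j_{t-1}}\ne c_t+1,\qquad\qquad d_{j_{t-1}+1}=c_t+1\iff|h_t|=2.
\end{equation}
The graph joining each variable $c_t$ to $d_{j_{t-1}}$ and to $d_{j_{t-1}+1}$ is a union of disjoint paths. The differences of the colors along its edges are thus independent and uniform. The conditional probability of $\cT$ is then $\prod_t w_{|h_t|}$, where $w_1=4/(9m)$ and $w_2=2/(9m^2)$. Define a rational substochastic matrix by
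\[
K(q,q')=\frac1m\sum_{a:\,\delta(q,a)=q'}w_{|h(q,a)|}.
\]
Summing over the words and their lengths gives
\[
\PP(\cT)=\frac12\sum_{q\in\cQ_+}\bigl[K^{100}(I-K/2)^{-1}\bigr](q_0,q).
\]
This proves~\eqref{eq:mean}, with
\[
v=\frac{404}{3}+3-\EE\left[\left(\frac N3+1\right)(3m)^{-N}\right]-\PP(\cT),\qquad p_n=\PP(\cE\cap\cT\cap\{N=n\}).
\]
Both subtracted terms are rational, computable and less than $2^{-50}$, so $v$ is as stated. Clearly $p_n\le(3m)^{-n}\le9^{-n}$. On $\{N=n\}$ the event $\cE\cap\cT$ involves only $x_1,\ldots,x_n$ and $y_1,\ldots,y_{2n+1}$, which gives the claim on the denominator of $p_n$.

On $\cE\cap\cT$, the word $a_2\cdots a_N=b_2\cdots b_N$ is a prefix of $h_1\cdots h_N$, so $a_1\cdots a_N$ is an accepted run. Conversely, given an accepted run of length $n\ge100$, take $b_1\cdots b_{j_n}=a_1h_1\cdots h_n$. It remains to find colors satisfying~\eqref{eq:colors} with $c_t=d_t$. We have $j_{t-1}\ge t$, and the first condition in~\eqref{eq:colors} is automatic if $j_{t-1}=t$. Every other condition restricts some $d_k$ in terms of a color of smaller index. Each $d_k$ is subject to at most one condition of each of the two kinds. If one of them is an equality, then $k$ is not among the $j_t$, and there is no other condition on $d_k$. Otherwise at most two of the three colors are excluded. So $d_1,d_2,\ldots$ can be chosen one after the other, and $p_n>0$.
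\end{proof}

\begin{rem}
The colors have two roles. They keep the three routes from crossing. They also make the mean of $D$ insensitive to the conditioning on $\cE$, although this conditioning turns the bypass into a comparison of a word with its own shift. As a result, only the last term of~\eqref{eq:delta} depends on what the machine computes.
\end{rem}

\section{Undecidability}\label{s:und}

We now pass from the network to common subsequences. Recall that $\overline\gamma$ is the rational number defined in~\eqref{eq:trivial}.

\begin{thm}\label{thm:main}
From a Turing machine $M$ one can compute two sources $X$ and $Y$, that is, two stationary, irreducible and aperiodic binary Markov chains of finite order with rational transition probabilities, with the following property. Let $X$ and $Y$ be independent, and let $\gamma^*=\lim_n\EE[LC_n]/n$. If $M$ never halts, then $\gamma^*=\overline\gamma$. If $M$ halts after $t$ steps, then
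\begin{equation}\label{eq:gap}
0<\overline\gamma-\gamma^*\le9^{-t}.
\end{equation}
In particular, no algorithm decides, given two independent sources, whether $\gamma^*=\overline\gamma$.
\end{thm}

The encoding has two steps. The first one replaces edges by sites, by drawing the network on a grid twelve times finer. Number the layers $\tau=0,1,2,\ldots$. For $0\le k<12$ and $z\in\ZZ$, call the site $(12\tau+k,z)$ \emph{open} if
\[
z=(12-k)u+ku'\quad\text{for some edge } u\to u'\text{ of layer }\tau.
\]
An \emph{open path} is a sequence of open sites $(i,z_i)$, with $i$ ranging over an interval, such that $1\le z_{i+1}-z_i\le6$. Every path of the network gives an open path. The converse is also true.

\begin{lem}\label{lem:draw}
If $(i,z_i)_{12\tau\le i\le12\tau+12}$ is an open path, then $z_{12\tau}/12\to z_{12\tau+12}/12$ is an edge of layer $\tau$.
\end{lem}

\begin{proof}
Take $\tau=0$ to simplify the notation. For $0\le k\le11$, let $u_k\to u_k'$ be an edge making $(k,z_k)$ open. For $k\le10$,
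\[
(11-k)(u_{k+1}-u_k)+(k+1)(u'_{k+1}-u'_k)=(z_{k+1}-z_k)-(u_k'-u_k)\in[-5,4].
\]
By~\eqref{eq:planar}, the two terms on the left do not have opposite signs. Hence $u_{k+1}=u_k$ for $k\le5$, and $u'_{k+1}=u'_k$ for $k\ge5$. The edge $u_5\to u_5'$ is thus $u_0\to u'_{11}$, and $z_0=12u_0$. Finally $z_{12}$ is a multiple of $12$, because $(12,z_{12})$ is open, and $|z_{12}-12u'_{11}|\le5$. So $z_{12}=12u'_{11}$.
\end{proof}

Label each layer by its type. Add to the label the triple $(q_{t-1},x_t,\min(t,100))$ for a working layer, and $q_N$ for an exit layer. Set
\[
\xi_{12\tau+k}=(\text{label of layer }\tau,\ k),\qquad
\eta_{z}=(z\bmod36,\ y_{j-2},\ldots,y_{j+2}),\quad j=\lfloor z/36\rfloor.
\]
Then $(\xi_i)_{i\ge0}$ and $(\eta_z)_{z\ge0}$ are independent, finite, irreducible Markov chains with rational transition probabilities. An edge making $(i,z)$ open leaves one of the levels $j-2,j-1,j$, and the edges leaving level $l$ depend on $y$ only through $y_l,y_{l+1},y_{l+2}$. So there are computable sets $A(\xi)$ such that
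\begin{equation}\label{eq:open}
(i,z)\text{ is open}\iff\eta_z\in A(\xi_i).
\end{equation}
Identify the disjoint union of the two state spaces with $\{1,\ldots,S\}$, and add the element $\xi$ to the set $A(\xi)$. This preserves~\eqref{eq:open}, and now $A(\xi)$ determines $\xi$.

The second step replaces states by binary words. Let $L=2S+3$. For $A\subset\{1,\ldots,S\}$, define $k_1(A),\ldots,k_L(A)$ by
\[
k_1=k_2=101,\qquad k_3=k_5=\cdots=k_L=100,\qquad
k_{2l+2}=\begin{cases}100,&l\in A,\\101,&l\notin A,\end{cases}
\]
where $1\le l\le S$. With integers $\alpha,\beta\ge2$ to be chosen below, set
\begin{align*}
\phi(\xi)&=0^{\alpha k_1}1^{\beta}\,0^{\alpha k_2}1^{\beta}\cdots0^{\alpha k_{L-1}}1^{\beta}\,0^{\alpha k_L}1^{\beta(5L+1)},&&k_l=k_l(A(\xi)),\\
\psi(\eta)&=0^{\alpha k_1}1^{\beta}\,0^{\alpha k_2}1^{\beta}\cdots0^{\alpha k_{L-1}}1^{\beta}\,0^{\alpha k_L}1^{\beta},&&k_l=k_l(\{\eta\}).
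\end{align*}
Let $\lambda=3v/103\in(4,4.02)$. The \emph{$i$th word of $X$} is $\phi(\xi_i)$, followed with probability $1/2$ by an extra one. The \emph{$z$th word of $Y$} is $\psi(\eta_z)$, preceded with probability $1/(2\lambda)$ by an extra zero. All these choices are independent, and they serve only to ensure aperiodicity. The sequences $X$ and $Y$ are the concatenations of their words, for $i,z\ge0$. A maximal interval of equal letters is called a \emph{stretch}.

\begin{lem}\label{lem:code}
Let $I$ be a finite interval of indices.

(i) Let $(i,z_i)_{i\in I}$ be an open path with $z_i\ge0$. Then there is an alignment which matches all the zeros of the $i$th word of $X$ inside the $z_i$th word of $Y$, for every $i\in I$, and which matches every one of $Y$ lying between two matched zeros.

(ii) Conversely, suppose that an alignment matches all the zeros of the words of $X$ indexed by $I$, and every one of $Y$ lying between the partners of two such zeros. Then, for $i\in I$, the zeros of the $i$th word of $X$ are matched inside a single word of $Y$, of index $z_i$ say, and $(i,z_i)_{i\in I}$ is an open path.
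\end{lem}

\begin{proof}
By construction,
\begin{equation}\label{eq:fit}
k_l(A(\xi))\le k_l(\{\eta\})\text{ for all } l\iff\eta\in A(\xi).
\end{equation}
Also, for $z<z'$, the number of ones of $Y$ between the last zero of its $z$th word and the first zero of its $z'$th word is $\beta((z'-z-1)L+1)$. These ones fit into the final stretch of a word of $X$ if and only if $z'-z\le6$, whether or not the extra one is present. Part (i) follows by matching the $l$th stretch of zeros of the $i$th word of $X$ into the $l$th stretch of zeros of the $z_i$th word of $Y$.

For (ii), each stretch of zeros of $X$ is matched inside a single stretch of $Y$. Otherwise a one of $Y$ would lie between the partners of two adjacent zeros of $X$, and could not be matched. Two stretches of zeros of $X$ cannot use the same stretch of $Y$, since $200\alpha>101\alpha+1$. Inside a word of $X$, successive stretches of zeros are separated by only $\beta$ ones, so they use successive stretches of zeros of $Y$. The first two of them have length $101\alpha$. In $Y$, two successive stretches of zeros both have at least this length only at the beginning of a word. Hence the $L$ stretches of zeros of the $i$th word of $X$ use, in order, those of a single word of $Y$. By~\eqref{eq:open} and~\eqref{eq:fit}, $(i,z_i)$ is open. Finally $z_{i+1}>z_i$, and the above count of ones gives $z_{i+1}-z_i\le6$.
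\end{proof}

We now choose $\alpha$ and $\beta$. Let $\kappa_X$ and $\kappa_Y$ be the stationary means of $\sum_lk_l(A(\xi))$ and $\sum_lk_l(\{\eta\})$. They are rational and lie in $[100L,101L]$. The mean lengths of the words of $X$ and of $Y$ are
\[
\ell_X=\alpha\kappa_X+6L\beta+\frac12,\qquad\ell_Y=\alpha\kappa_Y+L\beta+\frac1{2\lambda}.
\]
Since $\lambda\kappa_Y-\kappa_X$ and $(6-\lambda)L$ are positive rationals, we can take integers $\alpha,\beta\ge2$ with $\alpha(\lambda\kappa_Y-\kappa_X)=\beta(6-\lambda)L$. Then
\begin{equation}\label{eq:tune}
\ell_X=\lambda\ell_Y.
\end{equation}
The \emph{code} of a layer, or of a block, consists of the corresponding words of $X$. The \emph{code} of level $j$ consists of the words of $Y$ with $36j\le z<36j+36$. Let $\Lambda=12\cdot103\,\ell_X$. By the law of large numbers and~\eqref{eq:tune}, almost surely,
\begin{equation}\label{eq:lengths}
\begin{split}
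&\text{the code of the first } r\text{ blocks has length }\Lambda r+o(r),\\
&\text{the code of the first } j\text{ levels has length }(\Lambda/v)j+o(j).
\end{split}
\end{equation}

\begin{lem}\label{lem:source}
The stationary versions of $X$ and $Y$ are sources, and can be computed from the queue machine.
\end{lem}

\begin{proof}
Record the current state $\xi_i$, whether the current word has an extra letter, and the position within that word. This is a finite irreducible chain with rational transition probabilities, of which $X$ is a function. The extra letter provides two cycles whose lengths differ by one, so the chain is aperiodic. The same holds for $Y$.

A word of $X$ begins exactly where a zero follows more than $\beta$ ones. A word of $Y$ begins exactly at the first of two successive stretches of zeros of length at least $101\alpha$. Furthermore, each word determines the state that it encodes. So a suffix of the past, of bounded and computable length, reveals a complete word, its state, and all that has been emitted since. Given this information, the future is independent of the earlier letters. Thus the stationary versions are Markov chains of finite order. Their transition probabilities are ratios of rational cylinder probabilities. They are irreducible and aperiodic on their supports because they are mixing.
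\end{proof}

Each stationary version can be coupled with the sequence constructed above so that the two agree once a finite prefix is deleted from each. We may therefore keep working with the latter. For $\rho>0$, superadditivity and the count of letters give
\[
\gamma(\rho):=\lim_{n\to\infty}\frac1n\EE\bigl[LCS(X_1,\ldots,X_n;Y_1,\ldots,Y_{\lfloor\rho n\rfloor})\bigr]\le\overline\gamma(\rho):=f_X+\rho f_Y,
\]
where $f_X$ is the frequency of zeros in $X$, and $f_Y$ that of ones in $Y$. In particular $\gamma(1)=\gamma^*$ and $\overline\gamma(1)=\overline\gamma$.

\begin{prop}\label{prop:ratio}
Let $\rho_0=\EE[\Delta]/v$. Then $\gamma(\rho_0)=\overline\gamma(\rho_0)$, while $\gamma(\rho)<\overline\gamma(\rho)$ for all $0<\rho<\rho_0$.
\end{prop}

\begin{proof}
Let $\ep\in(0,1/2)$ and $r=\lfloor(1-\ep)n/\Lambda\rfloor$. By Proposition~\ref{prop:mean}, a path from $T_0$ crosses the first $r$ blocks and ends at level $r\EE[\Delta]+o(r)$. By~\eqref{eq:lengths}, the codes of these blocks and levels have lengths $(1-\ep)n+o(n)$ and $(1-\ep)\rho_0n+o(n)$. Lemma~\ref{lem:code}(i) gives an alignment matching all the zeros of the first code, and all but a bounded number of the ones of the second. Hence $\gamma(\rho_0)\ge(1-\ep)\overline\gamma(\rho_0)$. Letting $\ep\to0$ proves the first claim.

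Now let $\rho<\rho_0$, and fix $\theta\in(\rho v,\EE[\Delta])$. Since $\Delta\ge0$, Chernoff's bound gives $c>0$ such that a sum of $k$ independent copies of $\Delta$ is at most $\theta k$ with probability at most $e^{-ck}$. Let $j^*=\lceil(1+\ep)\rho vn/\Lambda\rceil$. With probability tending to one, $X_1,\ldots,X_n$ contains the code of the first $r$ blocks, and $Y_1,\ldots,Y_{\lfloor\rho n\rfloor}$ is contained in the code of the levels $0,\ldots,j^*$. We work on this event.

Call \emph{defect} of an alignment an unmatched zero of $X_1,\ldots,X_n$ or an unmatched one of $Y_1,\ldots,Y_{\lfloor\rho n\rfloor}$. Suppose that some alignment has at most $\ep n$ defects. Choose consecutive, possibly empty, intervals $V_1,\ldots,V_r$ of $Y_1,\ldots,Y_{\lfloor\rho n\rfloor}$ such that the code of block $i$ is matched only inside $V_i$. Call $i$ \emph{clean} if neither this code nor $V_i$ contains a defect. Let $G$ be the set of $i<r$ such that $i$ and $i+1$ are both clean. Then
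\begin{equation}\label{eq:G}
|G|\ge r-1-2\ep n.
\end{equation}

If $i$ is clean, Lemma~\ref{lem:code}(ii) applies to the code of block $i$. Entrance edges leave only $T$-vertices, so the zeros of the first word of this code are matched in the word of $Y$ of index $12T_{l_i}$, for some level $l_i\in[0,j^*]$. The $l_i$ are non-decreasing along the clean indices. If $i\in G$, Lemma~\ref{lem:code}(ii) applies to blocks $i$ and $i+1$ together, and Lemma~\ref{lem:draw} gives a path across block $i$ from $T_{l_i}$ to $T_{l_{i+1}}$. Thus $l_{i+1}\ge\Phi_i(l_i)$. Writing $G=\{i_1<\cdots<i_k\}$, and using the monotonicity of the $\Phi_i$, we get by induction
\begin{equation}\label{eq:short}
\Phi_{i_k}\circ\cdots\circ\Phi_{i_1}(0)\le j^*.
\end{equation}

If $\ep$ is small enough and $n$ is large, then~\eqref{eq:G} implies $j^*\le\theta k$ and $k\ge n/(2\Lambda)$. By Proposition~\ref{prop:mean}(i), for each fixed set $G$ satisfying~\eqref{eq:G}, the event~\eqref{eq:short} has probability at most $e^{-cn/(2\Lambda)}$. The number of these sets is at most $\sum_{l\le2\ep n+1}\binom rl$, which is at most $e^{cn/(4\Lambda)}$ for $\ep$ small enough and $n$ large. For such an $\ep$, with probability tending to one, every alignment has more than $\ep n$ defects.

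The size of an alignment is the number of zeros of $X_1,\ldots,X_n$, plus the number of ones of $Y_1,\ldots,Y_{\lfloor\rho n\rfloor}$, minus the number of defects. Therefore $\gamma(\rho)\le\overline\gamma(\rho)-\ep$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:queue} with the halting state as the distinguished state, and take the sources of Lemma~\ref{lem:source}. By~\eqref{eq:mean},
\begin{equation}\label{eq:rho}
\rho_0=1+\frac1v\sum_{n\ge100}p_n.
\end{equation}
If $M$ never halts, there is no accepted run. Then $\rho_0=1$, and Proposition~\ref{prop:ratio} gives $\gamma^*=\overline\gamma$.

If $M$ halts after $t$ steps, there are arbitrarily long accepted runs, and all accepted runs are longer than $t$. Hence $1<\rho_0\le1+9^{-t}$, and Proposition~\ref{prop:ratio} gives $\gamma^*<\overline\gamma$. Deleting a letter lowers the $LCS$ by at most one, so
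\[
\gamma^*\ge\gamma(\rho_0)-(\rho_0-1)=\overline\gamma(\rho_0)-(\rho_0-1)\ge\overline\gamma-9^{-t}.
\]
The last assertion follows from the undecidability of the halting problem.
\end{proof}

\begin{rem}
(i) No algorithm can express $\gamma^*$, for all pairs of independent sources, in a form whose equality with a rational number can be tested. This excludes, for instance, any procedure returning an integer polynomial together with an interval isolating $\gamma^*$ among its roots. Thus the exact solvability found in~\cite{BC} has no counterpart for general pairs of sources.

(ii) Let $M$ search for a contradiction in the ZFC axioms of set theory. If these axioms are consistent, then $\gamma^*=\overline\gamma$ for the two resulting sources. By G\"odel's second incompleteness theorem, this identity cannot then be proved in ZFC.

(iii) By~\eqref{eq:gap}, the difference $\overline\gamma-\gamma^*$, when it is not zero, has no positive lower bound computable from the two sources.
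\end{rem}

The exact formula~\eqref{eq:rho} also has a consequence for a single pair of sources.

\begin{cor}\label{cor:liouville}
There are two independent sources for which $\min\{\rho>0:\gamma(\rho)=\overline\gamma(\rho)\}$ is transcendental.
\end{cor}

\begin{proof}
Take a Turing machine which never halts, and which is in its distinguished state exactly at times $t_1<t_2<\cdots$ with $t_{k+1}/t_k\to\infty$. By Lemma~\ref{lem:queue} and Proposition~\ref{prop:mean}, the indices $\nu_1<\nu_2<\cdots$ of the positive $p_n$ satisfy $\nu_{k+1}/\nu_k\to\infty$. The sum of the first $k$ positive terms is a fraction with denominator $2^{\nu_k}(3m)^{3\nu_k+1}$, and the remainder lies in $(0,2\cdot9^{-\nu_{k+1}}]$. So $\sum_np_n$ is a Liouville number, hence transcendental. Now use~\eqref{eq:rho} and Proposition~\ref{prop:ratio}.
\end{proof}

We turn to the second question of the Introduction, on related and unrelated words.

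\begin{thm}\label{thm:dep}
From a Turing machine $M$ one can compute a stationary hidden Markov model $(Z,(\tilde X,\tilde Y))$, where $Z$ is finite, irreducible and aperiodic with rational transition probabilities, and $(\tilde X_n,\tilde Y_n)\in\{0,1\}^2$ is a function of $Z_n$, such that:

(i) $\tilde X$ and $\tilde Y$ have the laws of the sources $X$ and $Y$ of Theorem~\ref{thm:main};

(ii) $\lim_n\EE[LCS(\tilde X_1,\ldots,\tilde X_n;\tilde Y_1,\ldots,\tilde Y_n)]/n=\overline\gamma$.

\noindent Hence the constant of $(\tilde X,\tilde Y)$ exceeds that of two independent words with the same marginal laws if and only if $M$ halts. No algorithm decides this property for such hidden Markov models.
\end{thm}

Finally, Theorem~\ref{thm:main} cannot be strengthened to a statement about approximation. The next proposition is a routine adaptation of the partition argument of~\cite{A,LMT,HK}, included to place the problem exactly.

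\begin{prop}\label{prop:approx}
Given two independent sources, $\gamma^*$ can be computed to any prescribed accuracy. Consequently, deciding whether $\gamma^*<\overline\gamma$ is equivalent to the halting problem.
\end{prop}

The proofs of these last two results are given in the Appendix.

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:queue}]
Describe a configuration of $M$ by a row of cells, each holding a tape symbol and, under the head, also the state. One step of $M$ replaces each cell $b'$, with left and right neighbors $b$ and $b''$, by $F(b,b',b'')$, for an explicit rule $F$. Here $F(\square,\square,\square)=\square$ for the blank cell $\square$. The initial row has a single non-blank cell, denoted by $\star$.

Let $\Sigma$ consist of the possible cells and of two markers $\#_1,\#_2$. We say that the queue machine \emph{writes} $h_t$ on reading $a_t$. In its first two steps, whatever it reads, it writes $\#_1\#_2$ and then $\star\,\square$, and it reaches the state $(\square,\square)$. From then on its state is a pair $(b,b')$ of cells, and it acts as follows.
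\begin{itemize}
\item On reading a cell $b''$, it writes $F(b,b',b'')$ and moves to $(b',b'')$.
\item On reading $\#_1$, it writes $F(b,b',\square)F(b',\square,\square)$ and moves to $(\square,\square)$.
\item On reading $\#_2$, it writes $\#_1\#_2$ and moves to $(\square,\square)$.
\end{itemize}
Let $\cQ_+$ be the set of pairs $(b,b')$ such that $b'$ carries the distinguished state of $M$.

In a run, $a_{t+1}$ is the $t$th letter of $h_1\cdots h_t$. By induction, the runs are the prefixes of the sequences
\[
a_1\,\#_1\#_2\,R_0\,\#_1\#_2\,R_1\,\#_1\#_2\,R_2\cdots,
\]
where $a_1$ is arbitrary and $R_i$, of length $2i+2$, is the configuration at time $i$. The row $R_i$ occupies the positions from $i^2+3i+4$ to $i^2+5i+5$. Let $n_i$ be the position of its unique cell carrying a state.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dep}]
We couple the colors so as to steer the bypass. The length of $\psi(\eta)$ does not depend on $\eta$. So, if the $36$ choices of extra zeros for level $j$ are made together with $y_j$, the length of the code of that level is known at once.

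Start with independent uniform $y_{-2},y_{-1},y_0$. Generate the layers one at a time, with their labels and extra ones, exactly as before. Along with each layer, generate $\sigma$ new letters of $y$. Here $\sigma=1$ for an entrance layer and $\sigma=2$ for an exit layer. For a working layer, $\sigma=2$ if $W<0$ and $\sigma=1$ otherwise, where, just before that layer,
\[
W=(\text{length of the code of the levels }j\ge0\text{ generated})-(\text{length of the code of the layers generated}).
\]
All the coordinates and extra zeros of the new letters are drawn afresh with their usual laws, with one exception. In a working layer of color $c$, the first new letter receives the color $c+1$ if $\sigma=2$, and the color $c$ if $\sigma=1$.

The layers have their original law. The color $c$ is uniform and independent of the past, in particular of $\sigma$. Hence the $y_j$, with their extra zeros, are again i.i.d.\ with their original law. So the two coded sequences $\tilde X$ and $\tilde Y$ have, separately, the laws of the sequences constructed in Section~\ref{s:und}. Moreover, after each layer, the path from $T_0$ which always takes the bypass is at the last level generated.

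Next we show that $W$ is bounded. Let $u=36\ell_Y$. The length of every word of $\tilde X$ is within one percent of $\ell_X$, and likewise for $\tilde Y$ and $\ell_Y$. By~\eqref{eq:tune}, the code of a level has length in $[0.99u,1.01u]$, and the code of a layer has length in $[1.3u,1.4u]$. So every layer changes $W$ by at most $u$. A working layer increases $W$ by at least $u/4$ if $W<0$, and decreases it by at least $u/4$ otherwise. Each block has at least $100$ working layers and only two other layers. By induction, $|W|\le u$ after the working layers of each block, and $|W|\le3u$ at all times.

Applying Lemma~\ref{lem:code}(i) to the bypass, we obtain for each $n$ an alignment of the first $n$ letters of $\tilde X$ and $\tilde Y$ with a bounded number of defects. Therefore
\begin{equation}\label{eq:as}
\frac1nLCS(\tilde X_1,\ldots,\tilde X_n;\tilde Y_1,\ldots,\tilde Y_n)\longrightarrow\overline\gamma\qquad\text{almost surely}.
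\end{equation}

It remains to describe the hidden chain. Keep two buffers, holding the letters of $\tilde X$ and of $\tilde Y$ which have been coded but not yet output. The code of level $j$ enters its buffer once $y_{j+2}$ is known. At each time, generate new layers for as long as a buffer is empty, and then output the first letter of each buffer. Let $Z_n$ consist of the two buffers just before the $n$th output, the label of the last layer, and the last four letters of $y$ with their extra zeros. These data determine $W$, and the buffers are bounded because $W$ is. Thus $Z$ is a finite Markov chain with computable rational transition probabilities. Restrict it to a closed communicating class which it reaches with positive probability.

This class is aperiodic. Indeed, from one of its states, consider two continuations which differ only as follows. In the next layer generated, one word of $\tilde X$ and one word of a new level of $\tilde Y$ both have their extra letter in the first continuation, and neither has it in the second. After that layer $W$ is the same in both, so all later choices can be the same. Once the modified words have been output and forgotten, the two continuations visit the same states, the first one a unit of time after the second. So two paths with the same endpoints have lengths differing by one.

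Finally, \eqref{eq:as} holds almost surely, and so does the convergence of the frequencies of all finite patterns in $\tilde X$ and $\tilde Y$ to their probabilities under the two sources. These statements are unaffected by the deletion of a prefix. They therefore hold almost surely from every state of the class, and thus for its stationary version. The ergodic theorem then gives (i), and bounded convergence gives (ii). The last assertions follow from Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
The pair $(X,Y)$ is a function of a finite, irreducible and aperiodic chain. Compute an integer $t$ such that the laws of this chain after $t$ steps, from any two states, are within total variation distance $1/2$. Paulin's inequality~\cite{P}, as recalled in~\cite[Section 3]{HK}, then implies the following. If a function $f$ of the first $n$ states changes by at most $2$ when one state is changed, then for $s\ge0$,
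\begin{equation}\label{eq:paulin}
\PP(f-\EE[f]\ge s)\le\exp\left(-\frac{s^2}{18tn}\right).
\end{equation}

Let $g(k,l)=\EE[LCS(X_1,\ldots,X_k;Y_1,\ldots,Y_l)]$. Let $\gamma_k$ be the maximum of $k^{-1}\sum_l\mu(l)g(k,l)$ over the probability measures $\mu$ on $\{0,\ldots,k^2\}$ with mean at most $k$. This is the value of a rational linear program. Concatenating pieces in the proportions given by a rational optimal $\mu$, and using independence and stationarity, gives $\gamma_k\le\gamma^*$.

For $n=rk$, $LC_n$ is the maximum, over all cuttings of $Y_1,\ldots,Y_n$ into $r$ consecutive and possibly empty pieces, of the sum of the $LCS$ of these pieces with the $r$ successive pieces of length $k$ of $X$. There are at most $\binom{n+r}r\le(e(k+1))^r$ cuttings. In each of them at most $r/k$ pieces are longer than $k^2$, so the corresponding sum has mean at most $n\gamma_k+r$. A union bound and~\eqref{eq:paulin} yield, as $r\to\infty$,
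\[
\gamma_k\le\gamma^*\le\gamma_k+\frac1k+\sqrt{\frac{18\,t\ln(e(k+1))}{k}}.
\]
This proves the first claim. A machine which computes ever better upper bounds on $\gamma^*$, and stops when one of them is below $\overline\gamma$, halts if and only if $\gamma^*<\overline\gamma$. Theorem~\ref{thm:main} is the reduction in the other direction.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABV} \textsc{Abboud, A., Backurs, A., Vassilevska Williams, V.} (2015). Tight hardness results for LCS and other sequence similarity measures. \textit{Proc. 56th IEEE FOCS}, 59--78.

\bibitem{A} \textsc{Alexander, K.} (1994). The rate of convergence of the mean length of the longest common subsequence. \textit{Ann. Appl. Probab.} \textbf{4}, 1074--1082.

\bibitem{BK} \textsc{Bringmann, K., K\"unnemann, M.} (2015). Quadratic conditional lower bounds for string problems and dynamic time warping. \textit{Proc. 56th IEEE FOCS}, 79--97.

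\bibitem{BC} \textsc{Bukh, B., Cox, C.} (2022). Periodic words, common subsequences and frogs. \textit{Ann. Appl. Probab.} \textbf{32}, 1295--1332.

\bibitem{CS} \textsc{Chv\'atal, V., Sankoff, D.} (1975). Longest common subsequences of two random sequences. \textit{J. Appl. Probab.} \textbf{12}, 306--315.

\bibitem{DL} \textsc{Durrett, R., Liggett, T.} (1981). The shape of the limit set in Richardson's growth model. \textit{Ann. Probab.} \textbf{9}, 186--193.

\bibitem{G} \textsc{G\'acs, P.} (2004). Compatible sequences and a slow Winkler percolation. \textit{Combin. Probab. Comput.} \textbf{13}, 815--856.

\bibitem{HK} \textsc{Houdr\'e, C., Kerchev, G.} (2019). On the rate of convergence for the length of the longest common subsequences in hidden Markov models. \textit{J. Appl. Probab.} \textbf{56}, 558--573. arXiv:1712.09881.

\bibitem{Kh} \textsc{Khalifa, O.} (2026). Consistency of optimal matching-based clustering for mixtures of Markov chains. arXiv:2609.21985.

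\bibitem{Ki} \textsc{Kiefer, S.} (2018). On computing the total variation distance of hidden Markov models. arXiv:1804.06170.

\bibitem{LMSZ} \textsc{Lember, J., Matzinger, H., Sova, J., Zucca, F.} (2016). Lower bounds for moments of global scores of pairwise Markov chains. arXiv:1602.05560.

\bibitem{LMT} \textsc{Lember, J., Matzinger, H., Torres, F.} (2012). The rate of the convergence of the mean score in random sequence comparison. \textit{Ann. Appl. Probab.} \textbf{22}, 1046--1058.

\bibitem{LMV} \textsc{Lember, J., Matzinger, H., Vollmer, A.} (2014). Optimal alignments of longest common subsequences and their path properties. \textit{Bernoulli} \textbf{20}, 1292--1343.

\bibitem{Lu} \textsc{Lueker, G.} (2009). Improved bounds on the average length of longest common subsequences. \textit{J. ACM} \textbf{56}, Article 17.

\bibitem{P} \textsc{Paulin, D.} (2015). Concentration inequalities for Markov chains by Marton couplings and spectral methods. \textit{Electron. J. Probab.} \textbf{20}, no. 79.

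\bibitem{RS} \textsc{Rabin, M., Scott, D.} (1959). Finite automata and their decision problems. \textit{IBM J. Res. Develop.} \textbf{3}, 114--125.

\bibitem{S} \textsc{Steele, J. M.} (1982). Long common subsequences and the proximity of two random strings. \textit{SIAM J. Appl. Math.} \textbf{42}, 731--737.

\bibitem{TB} \textsc{Tsitsiklis, J., Blondel, V.} (1997). The Lyapunov exponent and joint spectral radius of pairs of matrices are hard---when not impossible---to compute and to approximate. \textit{Math. Control Signals Systems} \textbf{10}, 31--40.

\end{thebibliography}
\end{document}
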